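# Square-Root Bounds on the Round Complexity of Nash Equilibrium Seeking in Locally Monotone Graphical Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many communication rounds $N$ players need to find a Nash equilibrium. Costs are coupled through an interference graph $G_I$ of degree at most $\Delta$, and messages travel over a communication graph $G_C$. Both graphs are connected, messages have polynomial length, and local computation is not charged. The games are Lipschitz, strongly monotone and *locally monotone*, that is, sums of monotone games on cliques of $G_I$.

Let $\chi$ be the largest Euclidean norm of the end-to-end $G_C$-distances of a family of vertex-disjoint paths in $G_I$. For every $\eta\in(0,1)$, all large $N$ and every pair of graphs, any randomized algorithm needs $\chi N^{-\eta}$ rounds on some game with polynomial condition number and actions of dimension $\Delta(\log N)^{O(1/\eta)}$. Deterministic algorithms attain this bound for every $G_I$ when $G_C$ has polylogarithmic diameter, and for every $G_C$ when $G_I$ is an expander or a tree. The match is up to an arbitrarily small power of $N$ and a polynomial in $\Delta$, the action dimension and logarithmic terms. With all-to-all communication and actions of sufficiently large polylogarithmic dimension, the optimal exponent of $N$ is therefore $1/2$ on every connected interference graph of bounded degree.

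## I. INTRODUCTION

In a graphical game, a player's cost depends only on its own action and those of its neighbors in an interference graph $G_I$ [2]. To find an equilibrium, the players talk over a second graph $G_C$. Salehisadaghiani and Pavel [1] gave a gossip algorithm in which each player estimates only the actions that enter its cost. They showed that sparse interference makes iterations cheaper, and they examined how the two graphs affect the number of iterations of their method.

This leaves a more basic question: given the two graphs, how many rounds does the best algorithm need? We address it for ill-conditioned games, where one wants only a polylogarithmic dependence on the condition number and the accuracy.

*Literature review.* Bianchi and Grammatico [3] extend the design of [1] to general pairs of graphs and prove linear convergence. The rates of such gradient schemes deteriorate polynomially with the condition number. Cutting-plane methods avoid this, but take a number of iterations roughly linear in the total dimension [4].

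For a sum of $m$ convex functions of few variables each, Dong et al. [5] use $\tilde O(m)$ sequential component queries. They also note that interior-point methods need $\tilde O(\sqrt m)$ iterations. A square-root iteration bound is thus known for potential games of this form.

Lower bounds for Nash seeking have been derived from channel capacity and noise [6]. The round bounds of [7] for optimization and [8] for saddle problems restrict the form of the iterates. The square-root bound of [9] for parallel optimization uses a function that couples all variables. Sparse quadratic instances are of no use against general algorithms, since players can simply transmit their coefficients.

*Contributions.* Write $\operatorname{dist}$ for distance in $G_C$, and define

$$
\chi=\max\Big(\sum_j \operatorname{dist}(a_j,b_j)^2\Big)^{1/2},\qquad
\sigma=\min_{c}\Big(\sum_i \operatorname{dist}(c,i)^2\Big)^{1/2}. \tag{1}
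$$

The maximum is over families of vertex-disjoint paths in $G_I$, where path $j$ has ends $a_j,b_j$. The minimum is over players $c$. We prove three results for Lipschitz, strongly monotone, locally monotone games. The upper bounds are stated here without their polynomial factors in the degree, the action dimension and logarithms.

1. On every pair of connected graphs, $\chi N^{-\eta}$ rounds are necessary for large $N$, if actions have dimension $\Delta(\log N)^{O(1/\eta)}$ (Theorem 2). This holds even when players know their costs completely and send arbitrary messages of polynomial length.
2. On every such pair, $\sigma$ rounds suffice (Theorem 1 and Corollary 1). The algorithm is deterministic, needs no potential function for the game, and evaluates each local gradient at most once per iteration.
3. About $\chi$ rounds suffice if $G_C$ has small diameter, if $G_I$ is an expander, or if $G_I$ is a tree (Theorem 3).

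The algorithms use coordinating players and are not polynomial-time. They establish round complexity only.

The lower bound combines round elimination for pointer chasing [10] with the placement of data on two distant sets of nodes, as in [7]. Its new ingredient is an encoding of $k$ dependent table lookups by about $k^2$ convex constraints of small dimension. For trees we use nested dissection [11].

Section II gives the model. Sections III and IV present and analyze the algorithm. Section V proves the lower bound, Section VI matches it, and Section VII gives examples.

### A. Notations and Notions

Unmarked norms are Euclidean, and $T_\Omega$ is the projection onto $\Omega$. A map $F$ is $\mu$-strongly monotone if $\langle F(x)-F(x'),x-x'\rangle\ge\mu\|x-x'\|^2$, and monotone if this holds with $\mu=0$. A *law* is a probability vector on a finite set. A graph has vertex expansion $h\in(0,1]$ if every set $H$ of at most $N/2$ vertices has at least $h|H|$ neighbors outside $H$.

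## II. PROBLEM STATEMENT

Each player $i\in V=\{1,\dots,N\}$, $N\ge2$, chooses $x_i\in[0,1]^n$ to minimize a cost $J_i$. Let $\Omega=[0,1]^{Nn}$.

**Assumption 1.** $G_I$ and $G_C$ are connected undirected graphs on $V$. The degrees in $G_I$ are at most $\Delta$.

No inclusion between the graphs is required.

**Assumption 2 (local monotonicity).** There are cliques $S_1,\dots,S_m$ of $G_I$, with each player in at most $\Delta$ of them, such that

$$
J_i(x)=\sum_{e:\,i\in S_e}J_{i,e}(P_ex),
$$

where $P_e$ selects the actions of $S_e$. Each *component* $F_e=[\nabla_{x_i}J_{i,e}]_{i\in S_e}$ is monotone.

**Assumption 3.** Each $F_e$ is $\rho$-Lipschitz, with entries bounded by $\rho$ in absolute value. The pseudo-gradient

$$
F(x)=\sum_{e}P_e^TF_e(P_ex) \tag{2}
$$

is $\mu$-strongly monotone. Here $\rho\ge1\ge\mu>0$.

Each component involves at most $d=n(\Delta+1)$ coordinates. The unique Nash equilibrium $x^*$ solves the variational inequality (VI) of $F$ on $\Omega$. Equivalently, $x^*=T_\Omega[x^*-\alpha F(x^*)]$ for any $\alpha>0$.

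**Remark 1.** The wireless game of [1] is locally monotone on any box where flows stay below capacity, since each link contributes a convex cost shared by its users. If $F$ is only monotone, adding $\frac\mu2\|x_i\|^2$ to $J_i$ restores strong monotonicity and changes each cost by at most $\mu n/2$. Our upper bounds are polylogarithmic in $1/\mu$, so they then yield approximate equilibria.

**Definition 1.** An algorithm runs in synchronous rounds. In each round, every player may send a message to each neighbor in $G_C$. The graphs, cliques and constants are public, while $J_{i,e}$ is available only to player $i$. Local computation is free. The algorithm has accuracy $\epsilon\in(0,1)$ if the players output actions $\hat x_i$ with $\|\hat x-x^*\|\le\epsilon$.

We collect the secondary parameters in

$$
\Gamma=n\Delta\log_2\frac{2Nn\rho}{\mu\epsilon}.
$$

## III. ELIMINATION ALGORITHM

The algorithm applies to any sum (2) on a unit cube that satisfies Assumption 3 and has monotone components on at most $d$ coordinates each. Set

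$$
R=\lceil\max\{10,m,d,\rho,1/\mu,1/\epsilon\}\rceil,\qquad r=2d+2,
$$

$$
\theta=R^{-4},\qquad \tau=R^{-32},\qquad \delta=R^{-40},\qquad \beta=1-\frac1{84\,d\ln R}.
$$

A coordinator can obtain $F_e(z)$, with error at most $\delta$ per entry, in time $t_e$. Requests to different components run in parallel. Let $t=(t_e)_e$.

Raising every delay to at least $\|t\|_\infty/\sqrt m$ multiplies $\|t\|$ by at most $\sqrt2$. After changing the time unit, we may therefore assume $1\le t_e\le\sqrt m$. The sets $\{e:2^j\le t_e<2^{j+1}\}$ are the *delay classes*. At most $1+\log_2m$ of them are nonempty.

The coordinator keeps a list of guesses for the values of the components at equilibrium. A *candidate* is a tuple $u=(u_e)_e$ with entries in $\delta\mathbb Z\cap[-R,R]$. It determines the actions

$$
x(u)=T_\Omega\Big[-\theta^{-1}\sum_eP_e^Tu_e\Big],
$$

whose entries lie in $\delta\mathbb Z\cap[0,1]$. The *view* of $u$ at $e$ is $y_e(u)=(P_ex(u),u_e)$. The set $Y_e$ of views has at most $R^{84d}$ elements. On $Y_e$ define the symmetric matrices

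$$
K\big((x,u),(x',u')\big)=\langle x-x',u-u'\rangle,\qquad K_-=\max\{-K,0\}\ \text{entrywise}.
$$

The matrix $K$ has zero diagonal and rank at most $r$. Since projections are firmly nonexpansive, any two candidates satisfy

$$
\sum_eK\big(y_e(u),y_e(u')\big)\le-\theta\|x(u)-x(u')\|^2. \tag{3}
$$

Call $w:Y_e\to(0,\infty)$ *admissible* if $K_-(y,y')\le w(y)w(y')$ for all $y,y'$. For a law $\pi$ on $Y_e$, with infima over admissible $w$, let

$$
W(\pi)=\inf_w\sum_y\pi(y)w(y),\qquad U(\pi)=\inf_w\sum_y\big(\pi(y)w(y)\big)^\beta,
$$

$$
\nu(\pi)=\max_{0\le h\le\pi}(-h^TKh),\qquad \kappa(\pi)=\frac{\max\{\nu(\pi)-3\tau,0\}}{2r+2}.
$$

Thus $W$ and $U$ measure how strongly the views contradict monotonicity. The function $U$ is concave and upper semicontinuous, being an infimum of continuous concave functions. Since $|Y_e|^{1-\beta}\le3$,

$$
W^\beta\le U\le3W^\beta. \tag{4}
$$

An answer $g$ at a point $z$ refutes the views in

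$$
\mathcal R(z,g)=\{(x,u)\in Y_e:\langle x-z,u-g\rangle<-\tau\}.
$$

The first lemma provides a query that is useful whatever the answer is.

**Lemma 1.** For every law $\pi$ on $Y_e$ there is a point $z$ in the cube of component $e$ such that, for all $g$ and all admissible $w$,

$$
\Big(\sum_{y\in\mathcal R(z,g)}\pi(y)w(y)\Big)\Big(\sum_{y}\pi(y)w(y)\Big)\ge\kappa(\pi).
$$

In particular, $\kappa(\pi)\le W(\pi)^2$.

*Proof.* See Appendix.

The algorithm has four steps.

1- ***Initialization Step.*** Let $\mathcal C_0$ be the set of all candidates.

2- ***Selection Step.*** Find a law $\pi$ on $\mathcal C_k$ that maximizes

$$
\Phi(\pi)=\sum_et_eU(\pi_e),
$$

where $\pi_e$ is the law of the view at $e$. Call the maximum $\Phi_k$. If $\Phi_k\le R^{-4}$, stop and output $x(u)$ for any $u\in\mathcal C_k$. Otherwise choose the delay class $\mathcal Q$ that maximizes $\sum_{e\in\mathcal Q}\kappa(\pi_e)^\beta/U(\pi_e)$, with $0/0=0$.

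3- ***Local Step.*** For each $e\in\mathcal Q$, request $F_e$ at the point $z_e$ that Lemma 1 gives for $\pi_e$. Let $g_e$ be the answer.

4- ***Elimination Step.*** Form $\mathcal C_{k+1}$ by deleting every $u$ with $y_e(u)\in\mathcal R(z_e,g_e)$ for some $e\in\mathcal Q$. Return to Step 2.

## IV. CONVERGENCE OF THE ALGORITHM

**Lemma 2.** The sets $\mathcal C_k$ are nonempty. If the algorithm stops, its output is within $\epsilon$ of $x^*$.

**Lemma 3.** Every law $\pi$ on $Y_e$ satisfies $W(\pi)^2\le r^3\big(4\nu(\pi)+\pi^TK\pi\big)$.

**Lemma 4.** Let $z$ be given by Lemma 1 for $\pi$. If a law $\pi'$ vanishes on $\mathcal R(z,g)$, then

$$
2U\Big(\frac{\pi+\pi'}2\Big)\ge U(\pi)+U(\pi')+\frac{1-\beta}2\,\frac{\kappa(\pi)^\beta}{U(\pi)}.
$$

*Proofs.* See Appendix.

**Theorem 1.** Let the sum (2) satisfy Assumption 3 and have monotone components on at most $d$ coordinates each. Then the algorithm outputs a point within $\epsilon$ of $x^*$ in time $O(d^5\,\|t\|\log^3R)$.

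*Proof.*

***Procedure:*** *We bound the decrease of $\Phi_k$ from below by a Euclidean norm of the local quantities $W$. We then bound $\Phi_k$ from above by the same norm.*

Consider an iteration that does not stop. Write $W_e,U_e,\nu_e,\kappa_e$ for the values at $\pi_e$, and put $\omega^2=\sum_eW_e^2$.

Let $\pi'$ attain $\Phi_{k+1}$. The mixture $(\pi+\pi')/2$ is a law on $\mathcal C_k$, so its potential is at most $\Phi_k$. Lemma 4 for $e\in\mathcal Q$, and concavity for the other components, give

$$
\Phi_k-\Phi_{k+1}\ge\frac{1-\beta}2\sum_{e\in\mathcal Q}t_e\frac{\kappa_e^\beta}{U_e}. \tag{5}
$$

By (4), Cauchy–Schwarz, Hölder's inequality and $m^{1-\beta}\le3$,

$$
\Phi_k\le3\|t\|\Big(\sum_eW_e^{2\beta}\Big)^{1/2}\le6\|t\|\,\omega^\beta. \tag{6}
$$

Since $\Phi_k>R^{-4}$ and $\|t\|\le R$, we get $\omega^\beta\ge R^{-6}$. As $\beta\ge1/2$, this gives $\omega^2\ge R^{-24}\ge24r^3m\tau$.

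Averaging (3) over two independent samples from $\pi$ yields $\sum_e\pi_e^TK\pi_e\le0$. Lemma 3 then gives $\sum_e\nu_e\ge\omega^2/(4r^3)$. Hence

$$
\sum_e\kappa_e\ge\frac{\omega^2/(4r^3)-3m\tau}{2r+2}\ge\frac{\omega^2}{20r^4}.
$$

Using $U_e\le3\omega^\beta$ and (6),

$$
\sum_e\frac{\kappa_e^\beta}{U_e}\ge\frac{(\sum_e\kappa_e)^\beta}{3\omega^\beta}\ge\frac{\omega^\beta}{60r^4}\ge\frac{\Phi_k}{360r^4\|t\|}.
$$

The class $\mathcal Q$ carries at least a fraction $1/(1+\log_2m)$ of this sum. The iteration lasts $\bar t_k=\max_{e\in\mathcal Q}t_e$, and $t_e\ge\bar t_k/2$ on $\mathcal Q$. So (5) gives, for an absolute constant $c>0$,

$$
\Phi_{k+1}\le\Phi_k\exp\Big(-\frac{c\,\bar t_k}{d^5\|t\|\log^2R}\Big).
$$

The constant weight $\sqrt{2dR}$ is admissible, so $\Phi_0\le R^4$. The last query takes time at most $\|t\|$. The threshold $R^{-4}$ is therefore reached in the stated time, and Lemma 2 gives the accuracy. ∎

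**Corollary 1.** Under Assumptions 1–3, accuracy $\epsilon$ is achieved deterministically in $O(d^5\sqrt\Delta\,\sigma\log^3R)\le\Gamma^{O(1)}\sigma$ rounds, with messages of $O(md\log R)$ bits.

*Proof.* Let the player $c$ that attains $\sigma$ be the coordinator, and take $t_e=1+2\max_{i\in S_e}\operatorname{dist}(c,i)$. Each player lies in at most $\Delta$ cliques and $\sigma^2\ge N-1$, so $\|t\|=O(\sqrt\Delta\,\sigma)$. By the Lipschitz condition, $O(\log R)$ bits per entry of $z_e$ and $g_e$ give error at most $\delta$. Distributing the output takes at most $\sigma$ more rounds. ∎

## V. A LOWER BOUND FOR EVERY PAIR OF GRAPHS

Fix $\eta\in(0,1)$ and let $N$ be large. We choose two distant sets of players, define a computation that must alternate between them, and encode that computation in a game.

### A. Distant Sets of Players

**Lemma 5.** Under Assumption 1, the following hold.

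(i) There are sets $A,B\subset V$ at distance $\ell\ge1$, joined by $M\geq1$ vertex-disjoint paths of $G_I$, such that $\chi=O(\ell\sqrt M\log^{3/2}N)$.

(ii) For every $a>0$ there is $Z(a)\subset V$, of size $O((\chi/a)^2\log^3N)$, such that any two players in the same connected component of $G_I-Z(a)$ are at distance less than $a$.

*Proof.* See Appendix.

Take $A,B,\ell,M$ from part (i). Put $b=\lceil\log_2N\rceil^2$ and $D=b^2$. Let $s$ be the power of two in $[8bD^2,16bD^2)$, and set

$$
q=s^{\lceil1/\eta\rceil},\qquad Q=q^2s^2,\qquad n_0=2bq^2,\qquad\gamma=4bD/q\le1.
$$

Define $L\ge1$ by $Q^{L-1}\le M<Q^L$. Then $bL\le D$ and

$$
\bar k:=q^L\ge\sqrt M\,N^{-\eta/2}. \tag{7}
$$

### B. A Chain of Table Lookups

Let $\psi_1,\dots,\psi_{\bar k}:\{0,1\}^{bL}\to\{0,1\}^b$ be tables. Consider the following recursive program, started at depth $0$ with the empty argument.

- A call at depth less than $L$ with argument $a$ sets $p_0=0^b$. For $t=1,\dots,q$, it makes a call one level deeper with the concatenated argument $ap_{t-1}$ and receives $p_t$. It returns $p_q$.
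- The $k$-th call at depth $L$, whose argument we denote by $a_k$, returns $y_k=\psi_k(a_k)$.

The program returns $y_{\bar k}$. The string $a_{k+1}$ is a function of $y_1,\dots,y_k$ and contains $y_k$ as a block in a fixed position.

**Lemma 6.** Let the tables be independent and uniformly random. Suppose one party holds the odd tables and another holds the even tables. They make $\bar k-1$ simultaneous exchanges of $P$-bit messages. Then any function of their transcript equals the first bit of $y_{\bar k}$ with probability at most

$$
\tfrac12+\bar k\sqrt{\bar k(2P+b)2^{-b}}.
$$

*Proof.* See Appendix.

### C. Encoding the Chain by Convex Constraints

Regard a bit string $a$ of length at most $D$ as the coefficients of a polynomial. Write $a(t)$ for its value at the $t$-th element of $\mathbb F_q$, and $a[j]$ for its value at the $j$-th element of $\mathbb F_s$. These are Reed–Solomon encodings. In each of them, distinct strings of equal length agree in fewer than $D$ places.

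For $p\in\{0,1\}^b$, write $p(i)$ for its $i$-th bit. Define $\varphi(a,p)\in\{0,1\}^{n_0}$ by

$$
\varphi(a,p)_{t,c,i,o}=\mathbf 1[a(t)=c]\,\mathbf 1[p(i)=o],
$$

where $1\le t\le q$, $c\in\mathbb F_q$, $1\le i\le b$ and $o\in\{0,1\}$. Define also the linear form

$$
\Lambda_{a,p}(z)=\frac1q\sum_{t,i}z_{t,a(t),i,1-p(i)}-\frac\gamma q\sum_t\sum_{c\ne a(t)}\sum_oz_{t,c,1,o}.
$$

Let $a'$ have the same length as $a$, and let $\alpha$ be the fraction of $t$ with $a'(t)=a(t)$. The value of $\Lambda_{a,p}$ at $\varphi(a',p')$ is $\alpha\operatorname{Ham}(p,p')-\gamma(1-\alpha)$, where Ham is the Hamming distance. If $a'\neq a$, then $\alpha\le D/q\le1/2$. Therefore

$$
\Lambda_{a,p}(\varphi(a',p'))\ \begin{cases}=\operatorname{Ham}(p,p'),&a'=a,\\ \in[-\gamma,-\gamma/4],&a'\ne a.\end{cases} \tag{8}
$$

Let $\mathcal T$ be the complete tree of depth $L$ in which each internal node has $Q$ children. They are labeled $(t,c,j,c')$ with $1\le t\le q$, $c\in\mathbb F_q$, $1\le j\le s$ and $c'\in\mathbb F_s$. The $t$-labels on the path to a leaf identify a call at depth $L$. Its number $k$ is the *index* of the leaf. Each node $v$ carries a vector $z_v\in\mathbb R^{n_0}$ and a convex constraint $X_v$.

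- **Leaves.** A leaf $v$ of index $k$ requires $\Lambda_{a,\psi_k(a)}(z_v)\le0$ for all $a\in\{0,1\}^{bL}$.
- **Internal nodes.** For $v$ at depth $l<L$, a *configuration* is given by $a\in\{0,1\}^{lb}$ and $p_1,\dots,p_q\in\{0,1\}^b$, with $p_0=0^b$. It assigns $\varphi(a,p_q)$ to $v$. For all $t$ and $j$, it assigns $\varphi(ap_{t-1},p_t)$ to the child
$$
\big(t,\ a(t),\ j,\ (ap_{t-1})[j]\big). \tag{9}
$$
All other children receive zero. The vectors of $v$ and its children must lie in the convex hull of the configurations. The zero vector is included in this hull unless $v$ is the root.

Only the leaf constraints depend on the tables.

**Lemma 7.** For any tables, some assignment of 0/1 vectors satisfies all constraints. If an assignment is within Euclidean distance $\zeta$ of each constraint, then coordinate $(1,0,1,1)$ of its root vector differs from the first bit of $y_{\bar k}$ by at most $6Q^L\sqrt{n_0(Q+1)}\,\zeta$.

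*Proof.* See Appendix.

### D. The Lower Bound

**Theorem 2.** There is an absolute constant $c_0$ with the following property. Fix $\eta\in(0,1)$ and $C\ge1$, and let $N$ be sufficiently large. Let $G_I,G_C$ satisfy Assumption 1, and let $n\ge\Delta(\log N)^{c_0/\eta}$. Suppose a randomized algorithm with $N^C$-bit messages has accuracy $1/3$, with probability at least $2/3$, on every game satisfying Assumptions 2 and 3 with $\rho=N$ and $\mu=N^{-12}$. Then it needs at least $\chi N^{-\eta}$ rounds in the worst case.

*Proof.*

***Procedure:*** *We lay out $\mathcal T$ in $G_I$, define a potential game whose equilibrium nearly satisfies the constraints, and let two parties simulate the algorithm.*

*Layout.* A depth-first tour of a spanning tree of $G_I$ gives a walk with fewer than $2N$ positions. It visits each player at least once and at most $\Delta$ times. Number the $M$ paths in the order in which the walk first visits their $A$-ends.

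There are $Q^{L-1}\le M$ nodes at depth $L-1$. Give path $j$ to the $j$-th of them from the left, and place that node at the first visit to the path's $A$-end. Place each higher node at the position of its leftmost descendant of depth $L-1$. Place a leaf at the $A$-end of its parent's path if its index is odd, and at the $B$-end otherwise.

Join each non-root node $v$ to its parent by a *wire*. The wire follows the walk if $v$ is internal, and the parent's path if $v$ is a leaf. It may consist of a single position. Every position on the wire holds a copy of $z_v$. The root has one copy.

Internal nodes of equal depth span disjoint intervals of the walk, and the $M$ paths are disjoint. So each player holds at most $2\Delta LQ$ copies. Its action consists of these copies and, if necessary, unused coordinates. This is possible because $2\Delta LQn_0\le n$ for a suitable $c_0$.

*The game.* Let $f$ be the sum of the following terms:

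- for each node $v$, half the squared distance to $X_v$, evaluated on the copies at the ends of the wires meeting at $v$ (together with the root copy if $v$ is the root);
- $\frac12\|z-z'\|^2$ for each pair of consecutive copies on a wire;
- $\frac\mu2\|x_i\|^2$ for each player.

Assign each wire term to its edge of $G_I$, and each single-player term to one edge at that player. Let $f_e$ be the sum of the terms on edge $e$. Let $J_{i,e}$ consist of those terms of $f_e$ that involve $x_i$.

Then $F_e=\nabla f_e$ is monotone and $F=\nabla f$ is $\mu$-strongly monotone. Each copy occurs in at most two distance or wire terms, so $F_e$ is 5-Lipschitz. Each $X_v$ meets the unit cube, so the entries of $F_e$ are bounded by $1+2\sqrt{n_0(Q+1)}\le N$. Assumptions 2 and 3 therefore hold. Only costs of players in $A$ depend on odd tables, and only costs of players in $B$ depend on even tables.

The equilibrium $x^*$ minimizes $f$. The feasible assignment of Lemma 7, with unused coordinates set to zero, shows that $f(x^*)\le\mu N^3/2$. Every distance and wire residual at $x^*$ is thus at most $N^{-4.5}$.

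Take $z_v$ to be the copy at $v$'s own position. Wires have length less than $2N$, so this assignment is within $\zeta=(1+2N\sqrt Q)N^{-4.5}$ of each constraint. Since $Q^L\le QN$, and $Q,n_0$ are polylogarithmic, Lemma 7 shows that one fixed coordinate of $x^*$ is within $o(1)$ of the first bit of $y_{\bar k}$. Rounding the algorithm's output recovers this bit with probability at least $2/3$.

*Simulation.* Divide time into epochs of $\lceil\ell/2\rceil$ rounds. Given the random bits and all messages of earlier epochs, a message sent by player $i$ in the current epoch depends only on the costs of players within distance $\lceil\ell/2\rceil-1$ of $i$. This ball cannot meet both $A$ and $B$. Hence one of the two parties of Lemma 6 can compute the message alone.

The parties can therefore publish all messages of an epoch in one simultaneous exchange, with $P\le N^{C+3}$. If the algorithm stops within $\bar k-2$ epochs, one more exchange publishes the output bit. As $2^b\ge N^{\log_2N}$, Lemma 6 bounds the success probability by $1/2+o(1)$, a contradiction.

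The number of rounds thus exceeds $(\bar k-2)\ell/2$. By (7) and Lemma 5(i), this is at least $\chi N^{-\eta}$ for large $N$. ∎

**Remark 2.** The theorem also holds for arbitrary real messages, provided that players access their costs through at most $N^C$ values and gradients of the $J_{i,e}$ per round. By the KKT conditions and Carathéodory's theorem, the projection of a given point onto a leaf cone is determined by at most $n_0$ of its inequalities. In each epoch, the parties publish the corresponding table entries instead of the messages. These entries determine the whole execution. Gossip methods such as that of [1] are therefore covered.

**Corollary 2.** For every $\eta\in(0,1)$ and infinitely many $N$, there is an interference graph of degree $(\log N)^{O(1/\eta)}$ on which games with *scalar* actions, satisfying Assumptions 2 and 3 with polynomial $\rho/\mu$, require $N^{1/2-\eta}$ rounds of polynomial-length messages for accuracy $1/3$. This holds for every $G_C$.

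*Proof.* Apply Theorem 2, with $\eta/2$, to a path on $N'$ players with complete $G_C$. Here $\chi^2=\lfloor N'/2\rfloor$. Split each player into $n$ scalar players. The equilibrium is still the minimizer of $f$, and the original players can simulate any algorithm for the $N=nN'$ new ones. ∎

## VI. TRADE-OFF BETWEEN THE TWO GRAPHS

**Theorem 3.** Under Assumptions 1–3, accuracy $\epsilon$ is achieved deterministically, with messages of length polynomial in $N$ and $\Gamma$, in

(a) $\Gamma^{O(1)}\operatorname{diam}(G_C)\,\chi$ rounds for any pair of graphs;

(b) $\Gamma^{O(1)}h^{-1/2}\chi$ rounds if $G_I$ has vertex expansion $h$;

(c) $O_\eta(\Gamma^{O(1/\eta)}N^\eta\chi)$ rounds, for any fixed $\eta\in(0,1)$, if $G_I$ is a tree.

*Proof.*

***Procedure:*** *For (a) and (b) we compare $\sigma$ with $\chi$ and use Corollary 1. For (c) we treat subtrees as single components and apply Theorem 1 recursively.*

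(a) A maximal matching of $G_I$ has at least $(N-1)/(2\Delta)$ edges. Hence

$$
N\le4\Delta\chi^2, \tag{10}
$$

and $\sigma\le\sqrt N\operatorname{diam}(G_C)\le2\sqrt\Delta\operatorname{diam}(G_C)\chi$.

(b) Let $a$ range over $\frac12,1,2,4,\dots$, and call $a$ *good* if $|Z(a)|<hN/4$. All large $a$ are good.

For good $a$, the graph $G_I-Z(a)$ has a connected component $H_a$ with more than $N/2$ vertices. Otherwise some union of its components would have between $N/4$ and $N/2$ vertices and fewer than $hN/4$ outside neighbors. Applying expansion to the union of the remaining components gives $N-|H_a|\le2|Z(a)|/h$.

Let $a_0$ be the least good value, and choose $c\in H_{a_0}$. For good $a$, the sets $H_a$ and $H_{a_0}$ intersect, so all of $H_a$ is at distance less than $2a$ from $c$. Thus, whether or not $a$ is good,

$$
\#\{i:\operatorname{dist}(c,i)\ge2a\}\le4|Z(a)|/h.
$$

Summing over the $O(\log N)$ values $a\le N$ gives

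$$
\sigma^2\le\sum_a(4a)^2\cdot4|Z(a)|/h=O(\chi^2\log^4N/h).
$$

(c) The cliques of a tree are vertices and edges. Merge the components so that there is one per edge.

*Reduced components.* Let $H$ be a connected set of players, and let $\partial H$ be its set of outside neighbors. For fixed actions $y$ on $\partial H$, let $\xi_H(y)$ be the equilibrium of the players in $H$. Sum the components on edges that meet $H$, evaluate the sum at $(\xi_H(y),y)$, and call its $\partial H$-part $\tilde F_H(y)$.

By strong monotonicity, $\xi_H$ is well defined. The Lipschitz constants of $\xi_H$ and $\tilde F_H$, and the entries of $\tilde F_H$, are bounded by a fixed polynomial in $Nn\rho/\mu$. For $x=(\xi_H(y),y)$ and $x'=(\xi_H(y'),y')$, adding the two VIs gives

$$
\sum_{i\in H}\langle\nabla_{x_i}J_i(x)-\nabla_{x_i}J_i(x'),\,x_i-x_i'\rangle\le0. \tag{11}
$$

The sum of the components on edges meeting $H$ is monotone. Subtracting (11) from its monotonicity inequality shows that $\tilde F_H$ is monotone.

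*Separators.* Put $p=\lceil3/(2\eta)\rceil$ and $a_j=\chi^{1-j/p}$. Root the tree. Let $Z^0=\emptyset$ and $Z^p=V$. For $0<j<p$, let $Z^j$ be the closure of $Z(a_1)\cup\dots\cup Z(a_j)$ under lowest common ancestors.

This closure at most doubles the size of a set, and each connected component of its complement has at most two outside neighbors. Call the connected components of $G_I-Z^j$ the *pieces of level $j$*. By Lemma 5(ii) and (10),

$$
|Z^j|=O_\eta\big(\Gamma^{O(1)}(\chi/a_j)^2\big).
$$

Players in a piece of level $j$ are within distance $a_j$ of each other. For $j=0$, this holds because a single path in (1) shows $\chi\ge\operatorname{diam}(G_C)$.

*Recursion.* A leader in each piece $H$ of level $j<p$ computes $\xi_H(y)$ as follows. If $H\cap Z^{j+1}$ is empty, it calls the next level directly.

Otherwise, the restriction of $\xi_H(y)$ to $H\cap Z^{j+1}$ solves a VI of the form (2). Its components are the maps $\tilde F_{H'}$ for the pieces $H'\subset H$ of level $j+1$, and the maps $F_e$ for edges that meet $H$ and have both ends in $Z^{j+1}$. The coordinates in $\partial H$ are frozen at $y$. Each component has at most $2n$ coordinates. Their sum is $\mu$-strongly monotone, by Assumption 3 and (11) for each $H'$.

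To evaluate $\tilde F_{H'}$, the leader obtains $\xi_{H'}$ from the leader of $H'$. It then asks the players in $\partial H'\cap H$ for their gradient terms. This takes at most $T(H')+4a_j$ rounds, where $T(H')$ is the worst-case time of the recursive call. Evaluating an edge takes at most $2a_j$ rounds.

The leader applies Theorem 1 with these delays. It then calls each $H'$ once more to obtain the rest of $\xi_H(y)$. By the Lipschitz bounds, the precision required of the next level increases $\log R$ by at most a constant factor.

Level $j$ has at most $1+2\Delta|Z^{j+1}|$ components in total. Let $\Sigma_j$ be the sum of $T(H)^2$ over the pieces of level $j$, so that $\Sigma_p=0$. Theorem 1 gives

$$
\Sigma_j=O_\eta\Big(\Gamma^{O(1)}\big(\Sigma_{j+1}+a_j^2(\chi/a_{j+1})^2\big)\Big).
$$

Hence $T(V)=O_\eta(\Gamma^{O(p)}\chi^{1+1/p})$. Since $\chi\le N^{3/2}$, we have $\chi^{1/p}\le N^\eta$. Distributing $\xi_V=x^*$ takes at most $\chi$ further rounds. Simultaneous calls share links by concatenating their messages. ∎

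## VII. EXAMPLES

Take bounded $\Delta$, action dimension $n=\lceil\Delta(\log N)^{c_0/\eta}\rceil$, and $\rho,\mu$ as in Theorem 2. Let $N^{-O(1)}\le\epsilon\le1/3$. Table I lists the resulting numbers of rounds, up to factors $N^{O(\eta)}$.

**Table I**

| $G_I$ | $G_C$ | Lower bound | Upper bound |
|---|---|---|---|
| any connected graph | complete graph | $N^{1/2}$ | $N^{1/2}$ |
| path | the same path | $N$ | $N$ |
| expander | path | $N^{3/2}$ | $N^{3/2}$ |
| expander | square grid | $N$ | $N$ |
| square grid | the same grid | $N^{3/4}$ | $N$ |

The first row shows that the shape of a sparse interference graph does not affect the exponent when communication is fast. The second and third rows share a communication graph, and both have bounded interference degree, yet they differ by a factor of $\sqrt N$. When communication is slow, the complexity depends on how many disjoint chains of interference link distant players.

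## VIII. CONCLUSIONS

For locally monotone games with small degree and actions of sufficiently large polylogarithmic dimension, $\chi$ is a lower bound on the number of rounds on every pair of graphs, up to a small power of $N$. It is attained, up to the stated factors, for communication graphs of small diameter and for interference graphs that are expanders or trees.

We have not shown that $\chi$ is attainable for every pair, and the last row of Table I remains open. The upper bounds do not cover games that are monotone without being locally monotone, and they do not give polynomial running time. The lower bound does not cover the case in which the degree and the action dimension are both constant.

## APPENDIX

***Proof of Lemma 1.*** The argument follows the proof of the centerpoint theorem from Helly's theorem. We may assume $\kappa>0$. For admissible $w$, we have $(K_-\pi)(y)\le w(y)\sum_{y'}\pi(y')w(y')$. So it suffices to find $z$ with

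$$
\sum_{y\in\mathcal R(z,g)}\pi(y)(K_-\pi)(y)\ge\kappa\quad\text{for all }g.
$$

Suppose instead that each $z$ has an answer $g(z)$ violating this inequality. Let $h$ attain $\nu$, and put

$$
\mathcal H=\{h':0\le h'\le h,\ (h-h')^TK_-\pi\le(r+1)\kappa\}.
$$

Every $h'\in\mathcal H$ satisfies

$$
h'^TKh'=h^TKh-(h-h')^TK(h+h')\le-\nu+2(r+1)\kappa=-3\tau.
$$

Define

$$
\ell_z(h')=\sum_{y=(x,u)}h'(y)\big(\langle x-z,u-g(z)\rangle+\tau\big).
$$

Given $h'\in\mathcal H$, let $a\in(0,1]$ be its total mass, and let $z$ be its weighted mean of $x$. Then $\ell_z(h')=h'^TKh'/(2a)+\tau a<0$. So no $h'\in\mathcal H$ satisfies $\ell_z(h')\ge0$ for all $z$.

Each $\ell_z$ is a linear function of the moment vector $\sum_yh'(y)(1,x,u,\langle x,u\rangle)$, which has at most $r$ coordinates. The moment vectors of $\mathcal H$ form a compact convex set. By Helly's theorem, there are $z_1,\dots,z_{r+1}$ such that no $h'\in\mathcal H$ satisfies all the inequalities $\ell_{z_j}(h')\ge0$.

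Now obtain $h'$ from $h$ by setting it to zero on $\bigcup_j\mathcal R(z_j,g(z_j))$. By the choice of $g(\cdot)$, this $h'$ lies in $\mathcal H$. Every term of every $\ell_{z_j}(h')$ is nonnegative, a contradiction. ∎

***Proof of Lemma 2.*** Let $x^\theta$ solve the VI of $F(x)+\theta x$. Adding the VIs for $x^\theta$ and $x^*$ gives $\|x^\theta-x^*\|\le\theta\sqrt{md}/\mu\le R^{-2}$.

Put $u^\theta_e=F_e(P_ex^\theta)$. Then $x^\theta=T_\Omega[-\theta^{-1}\sum_eP_e^Tu_e^\theta]$. Round $u^\theta$ to a candidate $u^\circ$, so that $\|x(u^\circ)-x^\theta\|_\infty\le R^5\delta$. For any answer $g$ at $z$, monotonicity of $F_e$ gives

$$
\langle P_ex(u^\circ)-z,\ u_e^\circ-g\rangle\ge-2d\delta-3dR^6\delta\ge-\tau.
$$

Thus $u^\circ$ is never deleted.

Suppose $\Phi_k\le R^{-4}$ and $u\in\mathcal C_k$. Let $\pi$ give equal weight to $u$ and $u^\circ$. The arithmetic–geometric mean inequality gives $W(\pi_e)^2\ge K_-(y_e(u),y_e(u^\circ))$. By (3) and (4),

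$$
\theta\|x(u)-x(u^\circ)\|^2\le\sum_eW(\pi_e)^2\le\Big(\sum_eW(\pi_e)^\beta\Big)^{2/\beta}\le\Phi_k^{2/\beta}\le R^{-8}.
$$

Hence $\|x(u)-x^*\|\le2R^{-2}+R^6\delta\le\epsilon$. ∎

***Proof of Lemma 3.*** Let $B=\operatorname{diag}(\pi)K\operatorname{diag}(\pi)$, with zero rows and columns deleted. It suffices to construct weights on the remaining indices. On the rest of the support of $\pi$ the weights can be arbitrarily small, and off the support they can be arbitrarily large. In particular, if no index remains, then $W=0$ and the claim holds.

We use Lewis's theorem [12], in the matrix form of [13]. It gives a positive diagonal matrix $E=\operatorname{diag}(\lambda)$ such that the orthogonal projector $\Pi$ onto the column space of $E^{-1/2}B$ has diagonal $\lambda$. In particular, $\sum_y\lambda_y\le r$.

The symmetric matrix $\tilde B=E^{-1/2}BE^{-1/2}$ has trace zero and rank at most $r$, and $\tilde B=\Pi\tilde B\Pi$. Let $-\vartheta<0$ be its least eigenvalue. Its operator norm is then at most $r\vartheta$. Therefore $|\tilde B_{yy'}|\le r\vartheta\sqrt{\lambda_y\lambda_{y'}}$, that is, $|B_{yy'}|\le r\vartheta\lambda_y\lambda_{y'}$. The weights $w(y)=\sqrt{r\vartheta}\,\lambda_y/\pi(y)$ show that $W^2\le r^3\vartheta$.

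A unit eigenvector $v$ for $-\vartheta$ satisfies $v=\Pi v$, so $|v_y|\le\sqrt{\lambda_y}$. Put $g=E^{-1/2}v$, extended by zero, and $h_\pm(y)=\pi(y)(1\pm g_y)/2$. Then $0\le h_\pm\le\pi$, and

$$
-2\nu\le h_+^TKh_++h_-^TKh_-=\tfrac12(\pi^TK\pi-\vartheta).
$$

Thus $\vartheta\le4\nu+\pi^TK\pi$. ∎

***Proof of Lemma 4.*** If $\kappa(\pi)=0$, the claim is concavity. Otherwise fix an admissible $w$, and put

$$
A=\sum_y(\pi(y)w(y))^\beta,\qquad B=\sum_{y\in\mathcal R(z,g)}(\pi(y)w(y))^\beta.
$$

Lemma 1 and subadditivity of the power $\beta$ give $AB\ge\kappa(\pi)^\beta$. Using $\pi'=0$ on $\mathcal R(z,g)$ and concavity elsewhere,

$$
2\sum_y\Big(\frac{\pi(y)+\pi'(y)}2w(y)\Big)^\beta\ge U(\pi')+A+(2^{1-\beta}-1)B\ge U(\pi')+A+\frac{1-\beta}2\frac{\kappa(\pi)^\beta}A.
$$

Since $\kappa(\pi)^\beta\le U(\pi)^2$, the last expression is increasing in $A$ for $A\ge U(\pi)$. Replace $A$ by $U(\pi)$ and take the infimum over $w$. ∎

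***Proof of Lemma 5.*** We use the following consequence of [14, Lemma 3.1]. For every $N$-point metric and $a>0$, there is a random partition into sets of diameter at most $a/2$, such that each ball of radius $a'\le a/16$ lies within one part with probability at least $N^{-32a'/a}$.

Take $a'=a/(128\ln N)$, so that this probability is at least $3/4$. Color the parts independently and uniformly with two colors. Among the players whose ball lies within one part, let $A$ and $B$ be the two color classes. Then $\operatorname{dist}(A,B)>a'$. A pair at distance at least $a$ has one member in each of $A$ and $B$ with probability at least $1/4$.

(i) Take paths attaining $\chi$ and group them dyadically by the distance between their ends. For some $a$, there are $M'$ paths with end-to-end distance in $[a,2a)$ and $4a^2M'\ge\chi^2/(1+\log_2N)$. Some outcome $(A,B)$ splits the ends of at least $M'/4$ of them.

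(ii) By a union bound, some collection of $O(\log N)$ outcomes $(A,B)$ splits every pair at distance at least $a$. By (1), each outcome admits at most $(\chi/a')^2$ vertex-disjoint $A$–$B$ paths in $G_I$. Menger's theorem gives a set of at most that many vertices meeting all $A$–$B$ paths. Let $Z(a)$ be the union of these sets. ∎

***Proof of Lemma 6.*** This is a round-elimination argument in the style of [10]. We may fix the protocol's random bits. Let $Z_k$ consist of the first $k-1$ exchanges and $y_1,\dots,y_{k-1}$. Let $Z_k^+$ consist of $Z_k$ and the $k$-th message of the party holding $\psi_{k+1}$. Each value of $Z_k$ or $Z_k^+$ defines a product set of inputs, so the two inputs are conditionally independent given either variable.

Let $\varepsilon_k$ be the expected total variation distance between the law of $y_k$ given $Z_k$ and the uniform law. Then $\varepsilon_1=0$.

For $p\in\{0,1\}^b$, let $a^p$ be the value that $a_{k+1}$ would take if $y_k=p$. These $2^b$ strings are distinct and are determined by $Z_k$. Let $\vartheta(p)\in[0,1]$ be the distance from uniform of the law of $\psi_{k+1}(a^p)$ given $Z_k^+$.

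By conditional independence, $y_k$ has the same law given $Z_k^+$ as given $Z_k$. Likewise, $\psi_{k+1}$ has the same law given $Z_{k+1}$ as given $Z_k^+$. Hence

$$
\varepsilon_{k+1}=\mathbb E\,\vartheta(y_k)\le\varepsilon_k+\mathbb E\,2^{-b}\sum_p\vartheta(p).
$$

Relative entropy with respect to a product measure is superadditive. Together with Pinsker's inequality, this gives

$$
\mathbb E\sum_p\vartheta(p)^2\le I(\psi_{k+1};Z_k^+)\le k(2P+b),
$$

where the last term bounds the bit length of $Z_k^+$. By Cauchy–Schwarz, $\varepsilon_{k+1}\le\varepsilon_k+\sqrt{k(2P+b)2^{-b}}$. The transcript is part of $Z_{\bar k}$, so a prediction succeeds with probability at most $1/2+\varepsilon_{\bar k}$. ∎

***Proof of Lemma 7.*** Run the program and mark nodes as *active*. The root is active and represents the initial call. If an active node represents a call with argument $a$ and received values $p_1,\dots,p_q$, then its $qs$ children (9) are active. Those with first label $t$ represent its $t$-th subcall.

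For an active node $v$, let $a_v$ and $p_v$ be the argument and returned value of its call, and write $\Lambda_v=\Lambda_{a_v,p_v}$. Assign $\varphi(a_v,p_v)$ to active nodes and zero to the others. The internal constraints hold by construction, and the leaf constraints hold by (8).

We claim that, for every active internal node $v$ and every point of $X_v$,

$$
\Lambda_v(z_v)\le\frac{2b}s\sum_{w\text{ active child of }v}\Lambda_w(z_w). \tag{12}
$$

Both sides are linear, so it suffices to check a configuration $(a',p_1',\dots,p_q')$. Let $(a,p_1,\dots,p_q)$ be the true one. If they coincide, both sides vanish. Otherwise there are two cases.

*Case 1: $a'\ne a$.* The active child with labels $t,j$ receives a nonzero vector only if $a'(t)=a(t)$ and $(a'p'_{t-1})[j]=(ap_{t-1})[j]$. Fewer than $D^2$ children qualify, and each contributes at least $-\gamma$. By (8), the right side of (12) is at least $-2bD^2\gamma/s\ge-\gamma/4\ge\Lambda_v(z_v)$.

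*Case 2: $a'=a$.* Let $t$ be the first index with $p'_t\ne p_t$. The $s$ active children of step $t$ receive the correct argument and a wrong value, so each contributes at least $1$. Any other step $t'$ contributes a nonnegative amount if $p'_{t'-1}=p_{t'-1}$, and at least $-D\gamma$ otherwise. The sum is therefore at least

$$
s-qD\gamma=s-4bD^2\ge s/2.
$$

Since $\Lambda_v(z_v)\le b$, (12) follows.

Now let an assignment be within $\zeta$ of each constraint. The linear forms in (12), and the forms $\Lambda_v$ at active leaves, have norm at most $G=\sqrt{n_0(Q+1)}$. So (12) and the leaf inequalities $\Lambda_v(z_v)\le0$ are each violated by at most $G\zeta$.

Multiply the inequality at each active node of depth $l$ by $(2b/s)^l\le1$ and add. The sum telescopes. Since $\mathcal T$ has at most $2Q^L$ nodes,

$$
\Lambda_{\rm root}(z_{\rm root})\le2Q^LG\zeta.
$$

Finally, $z_{\rm root}$ is within $\zeta$ of a vector $\bar z=\mathbb E\,\varphi(\emptyset,p)$, for some random string $p$. The empty string encodes the zero polynomial, so $\bar z_{1,0,1,1}=\Pr[p(1)=1]$. By (8),

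$$
|\bar z_{1,0,1,1}-y_{\bar k}(1)|\le\mathbb E\operatorname{Ham}(p,y_{\bar k})=\Lambda_{\rm root}(\bar z)\le(2Q^L+1)G\zeta.
$$

Passing from $\bar z$ to $z_{\rm root}$ adds at most $\zeta$. ∎
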